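\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\eb}{\overline{\eta}}

\title{Perfect Fairness over Time on the Integer Simplex: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resource that cannot be shared fairly in one period can often be shared
fairly over several. For identical indivisible units, Lodi, Olivier, Pesant
and Sankaranarayanan determined how many periods this takes and gave a tight
bound on the inefficiency that must be tolerated. We give a shorter proof of
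their theorem. The main change is in the proof of tightness, where a single
inequality about one period replaces an analysis of the fair schedules. The
new argument also proves more: on a family of instances containing the
original one, perfect fairness fails for every time horizon.
\end{abstract}

\section{Introduction}

In a repeated allocation problem, a decision maker distributes the same
resource among the same stakeholders in each of several periods. Fairness can
then be judged on accumulated benefits, while efficiency is required in each
period separately. How many periods does it take to equalize the benefits,
and how much efficiency must be given up?

\citet{lodi} set up a general model for these questions and applied it to
the placement of ambulances. We take as their main theorem the one that
answers both questions when the allocations are the integer points of a
simplex (Theorem~11 of their paper). It has three parts: a lower bound
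$\Tb$ on the number of periods, a fair schedule of length $\Tb$ with
inefficiency at most an explicit threshold, and instances on which that
threshold cannot be lowered. Their proof is the only earlier one known to us.

Related models have been studied since. \citet{rossum} consider the online
assignment of work to homogeneous workers. \citet{igarashi} treat
envy-freeness, proportionality and Pareto optimality when the same items are
allocated repeatedly, and \citet{cookson} combine fairness on each day with
fairness over time.

\paragraph{Our Contributions.}
We prove all three parts from the definitions. The longest part of the
original proof is the third. It computes $\Tb$ for a family of instances,
invokes the lower bound for shorter horizons, parametrizes fair schedules of
length $\Tb$ by $\Tb-1$ slack variables, and minimizes the inefficiency of a
period over those variables. We need none of these steps. Below the
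threshold, every permitted allocation strictly favors the first stakeholder
over the last, so no sum of permitted allocations is fair. This works for any
horizon and any number of stakeholders.

For the second part, \citet{lodi} serve the stakeholders in
reverse-lexicographic order, much as in the wrap-around rule of
\citet{mcnaughton}, and then locate the least efficient period. We keep their
idea of ending with the stakeholder who values the resource most, but drop
both the ordering and the search for the worst period: once one unit is
reserved, any way of filling the earlier periods works. The first part is
their divisibility argument, which we only condense.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:simplex}
contains the proof, followed by a complement on unrestricted horizons.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We recall the model of \citet{lodi} in the simplicial case. There are
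$n\ge2$ stakeholders, and an integer number $a\ge1$ of units is available in
each period. The set of allocations is
\[
  \X=\Big\{x\in\Z_{\ge0}^n:\ \sum_{i=1}^n x_i\le a\Big\}.
\]
The benefit of stakeholder $i$ from $x$ is $\tau_ix_i$, where
$\tau_1\ge\dots\ge\tau_n$ are positive integers. On $\X$, the total benefit
$w(x)=\sum_i\tau_ix_i$ has minimum $0$ and maximum $a\tau_1$.

\begin{Def}[Inefficiency]
The inefficiency of $x\in\X$ is $\eta(x)=1-w(x)/(a\tau_1)$.
\end{Def}

\begin{Def}[Perfect fairness]
A \emph{schedule} of length $T\ge1$ is a sequence $x(1),\dots,x(T)$ in $\X$.
It is \emph{perfectly fair} if the accumulated benefit $\tau_i\sum_tx_i(t)$
is the same for all $i$. Given a tolerance $\eb\in[0,1]$, it is
\emph{feasible} if $\eta(x(t))\le\eb$ for all $t$. Perfect fairness is
\emph{attainable in $T$ periods} if some schedule of length $T$ has both
properties.
\end{Def}

\citet{lodi} express this by saying that an unfairness function of the
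average benefits has minimum zero over the feasible schedules. By definition,
such a function vanishes exactly when its arguments are equal, so the two
formulations agree.

Finally, let
\[
  L=\operatorname{lcm}(\tau_1,\dots,\tau_n),\qquad
  N=\sum_{i=1}^n\frac{L}{\tau_i},\qquad
  \Tb=\Big\lceil\frac Na\Big\rceil,\qquad
  \eta_0=\frac{\tau_1-\min(\tau_n,\tau_1/a)}{\tau_1}.
\]
With $\mu=\min(a\tau_n,\tau_1)$ we have $\eta_0=1-\mu/(a\tau_1)$, and so
\begin{equation}\label{eq:threshold}
  \eta(x)\le\eta_0\iff w(x)\ge\mu,
  \qquad
  \eta(x)<\eta_0\iff w(x)>\mu.
\end{equation}

\section{Simplicial $\X$}\label{sec:simplex}

\subsection{The Main Theorem}

\begin{theorem}[{\citealp[Theorem~11]{lodi}}, with a stronger third part]
\label{thm:main}\leavevmode
\begin{enumerate}
\item The only perfectly fair schedule of length $T<\Tb$ is the zero
  schedule.
\item If $\eb\ge\eta_0$, perfect fairness is attainable in $\Tb$ periods.
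\item If $\eb<\eta_0$, perfect fairness can be unattainable within $\Tb$
  periods. Indeed, it is then unattainable in any number of periods whenever
  $\tau_1\ge a$ and $\tau_2=\dots=\tau_n=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} The common accumulated benefit is a multiple of every
$\tau_i$, so it equals $\alpha L$ for an integer $\alpha\ge0$. The schedule
then uses $\alpha N$ units. Since $T<\Tb$, we have $\alpha N\le aT<N$, and
hence $\alpha=0$.

\medskip
\textbf{Part 2.} Earmark $L/\tau_i$ units for each stakeholder $i$. Any
schedule that delivers exactly these $N$ units is perfectly fair, and
$a(\Tb-1)<N\le a\Tb$. We can therefore reserve one unit of stakeholder $1$,
fill each of the first $\Tb-1$ periods with any $a$ of the other units, and
deliver all remaining units in the last period. The first $\Tb-1$ periods
have $w\ge a\tau_n\ge\mu$. The last contains the reserved unit, so it has
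$w\ge\tau_1\ge\mu$. By \eqref{eq:threshold}, the schedule is feasible.

\medskip
\textbf{Part 3.} Here $\mu=a$, so by \eqref{eq:threshold} each allocation
$x$ of a feasible schedule has $w(x)>a$. This forces $x_1\ge1$, since units
given to the others are worth $1$ each. Consequently,
\[
  \tau_1x_1\ \ge\ a\ >\ a-x_1\ \ge\ x_n\ =\ \tau_nx_n.
\]
Stakeholder $1$ gains strictly more than stakeholder $n$ in every period, so
their accumulated benefits differ.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the original statement in full. There, Part~2
also assumes $\eb<1$ and $\Tb>1$, which we did not use. The original
instances for Part~3 have $n=2$ and $(\tau_1,\tau_2)=((\widehat T-1)a,1)$
with $\widehat T\ge2$, and all belong to our family. Part~3 is not vacuous:
in this family $\eta_0=1-1/\tau_1$, which exceeds any given $\eb<1$ when
$\tau_1$ is large, and feasible schedules always exist because
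$\eta(a,0,\dots,0)=0$.
\end{remark}

\begin{Ex}
Let $a=2$ and $(\tau_1,\tau_2)=(4,1)$, so that $L=4$, $N=5$, $\Tb=3$ and
$\eta_0=3/4$. The schedule $(0,2),(0,2),(1,0)$ gives each stakeholder a
benefit of $4$, with inefficiencies $3/4$, $3/4$ and $1/2$. If $\eb<3/4$,
only $(1,0)$, $(1,1)$ and $(2,0)$ can be permitted, and each of them favors
stakeholder $1$.
\end{Ex}

\subsection{Unrestricted Horizons}

The proof of Theorem~\ref{thm:main} is complete. As a complement, the same
reasoning identifies all instances on which a free choice of horizon allows
one to go below $\eta_0$. Call a unit \emph{valuable} if it goes to a
stakeholder $i$ with $\tau_i>\tau_n$, and let
$K=\sum_{i:\,\tau_i>\tau_n}L/\tau_i$.

\begin{prop}\label{prop:all}
There is a perfectly fair schedule with $\eta(x(t))<\eta_0$ in every period
if and only if $\tau_1<a\tau_n$ or $aK\ge N$.
\end{prop}

\begin{proof}
For sufficiency, earmark $aL/\tau_i$ units for each $i$ and split these $aN$
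units into $N$ periods of $a$ units. Any such schedule is perfectly fair. If
$\tau_1<a\tau_n$, each period has $w\ge a\tau_n>\mu$. If $aK\ge N$, choose
the split so that each period contains one of the $aK$ valuable units; then
$w>a\tau_n\ge\mu$. In both cases \eqref{eq:threshold} applies.

For necessity, suppose that $\tau_1\ge a\tau_n$, so that $\mu=a\tau_n$.
Consider a schedule as in the statement, of length $T$ and with common
accumulated benefit $\alpha L$. Each period has $w>a\tau_n$ and thus contains
a valuable unit. Hence $\alpha K\ge T\ge1$, and
$\alpha N\le aT\le a\alpha K$ gives $N\le aK$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The three parts of the theorem of \citet{lodi} follow, independently of one
another, from a count of units, one reserved unit, and a comparison of two
stakeholders within a single period. The last argument shows that their
extremal instances fail for a reason unrelated to the length of the horizon,
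and Proposition~\ref{prop:all} determines exactly when no horizon improves on
the threshold.

\end{document}
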